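\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{prob}{Problem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Which Prior Bounds Does Nonadaptive Output Regulation Need?\\ The Case of Polynomial Output-Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a regulator nonadaptive if the closed loop, controller states included, is input-to-state stable about a single steady state on which the error vanishes. This paper asks which prior bounds such a regulator needs. The plants are minimum-phase output-feedback systems of any relative degree, with linear zero dynamics and polynomial nonlinearities. Their dimensions, polynomial degree and high-frequency gain are known. Given a bound on the moduli of the zeros and of the exosystem frequencies, we construct one continuous, time-periodic, finite-dimensional error feedback that is nonadaptive for all values of the other coefficients and all exogenous amplitudes. No excitation is assumed. Conversely, no continuous time-invariant or periodic controller has this property if the frequencies are unbounded, or if there are at least two zeros and their admissible set is unbounded. No locally Lipschitz one has it even when both bounds are known. The results are applied to the controlled Duffing system with arbitrary coefficients.
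\end{abstract}

\section{Introduction}
Output regulation asks for a feedback that removes the effect of an exosystem from a tracking error in spite of uncertainty in the plant \cite{FW,Huang}. When the exosystem is also uncertain, the controller has to extract its internal model from the measured signals.

Adaptive regulators do this with parameter estimates and increasing gains \cite{LCH}, which can cope with uncertainty of unknown size. Their states, however, may settle anywhere on a continuum and may drift under small disturbances. Each classical remedy has a cost \cite{IS}. Fixed leakage and dead zones leave a residual error, while projection and switching leakage need a parameter bound. The deadzone-adapted designs of Karafyllis and Krstic \cite{KK} prevent drift without such a bound and regulate to an assignable positive level.

Nonadaptive regulators are designed to avoid this continuum. They rest on nonlinear or generic internal models \cite{BI,MPI,IMP}, for which explicit output maps are given in \cite{WGCB}. Wang, Guay and Braatz \cite{WGB} apply this approach to global regulation at arbitrary relative degree. Their fixed-gain law requires every harmonic to be excited, and it is tuned to compact sets of parameters, amplitudes and frequencies. To avoid computing the gain, they return to a monotone adaptive law, which they also use in their example. Prior bounds appear in other recent work as well: the dynamic stabilizers of \cite{SHW} treat compact sets of discrete-time linear systems, and the regulator of \cite{LW} searches a known frequency interval.

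This leaves a basic question. Is adaptation unavoidable when the size of the uncertainty is unknown? We study it for minimum-phase polynomial systems in the output-feedback form of \cite{MT}, with known dimensions, degree and high-frequency gain. The answer depends on which quantity is unbounded.
\begin{itemize}
\item If the zeros and the exosystem frequencies have a known bound, one continuous periodic controller gives exact regulation and input-to-state stability (ISS) of the whole closed loop with respect to process disturbances. The poles, the nonlinear coefficients and the amplitudes are arbitrary, and any harmonic may be absent (Theorem~\ref{thm1}).
\item The frequency bound cannot be dropped. Neither can the bound on the zeros, if there are at least two of them. The controller can never be locally Lipschitz (Theorem~\ref{thm2}).
\end{itemize}
To our knowledge, no earlier regulator combines zero residual error with ISS of plant and controller over an unbounded parameter set of this kind. Our class is narrower than that of \cite{WGB}, which admits smooth nonlinearities and nonlinear zero dynamics. Our counterexamples are linear and apply to both classes.

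The construction uses four known tools: the internal model of Byrnes and Isidori \cite{BI}, the bi-limit homogeneous stabilizer of Andrieu, Praly and Astolfi \cite{APA}, a dynamic gain as in \cite{LL}, and a probing signal that vanishes in steady state, an idea that goes back to Kreisselmeier and Smith \cite{KS}. The new element is the way the gain is forgotten. With a finite-time stabilizer, leakage causes no residual error provided it is weak enough for the actual plant. We let the gain set the amplitude of a probing reference, and we allow only as much leakage as the measured response proves to be safe.

Section~\ref{sec2} states the problem and derives the error system. Section~\ref{sec3} proves the two theorems. Section~\ref{sec4} treats the Duffing system, and Section~\ref{sec5} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $D=d/dt$, $\imath=\sqrt{-1}$ and $\rho^+=\max\{\rho,0\}$. In any dimension, $A_c$ is the upper shift matrix, $B_c=\col(0,\dots,0,1)$ and $C_c=[1,0,\dots,0]$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. Solutions need not be unique, and stability statements refer to all of them.

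\section{Problem Formulation and Assumptions}\label{sec2}
Fix integers $r,n_v,\nu\ge1$ and $n_z\ge0$, and consider
\begin{subequations}\label{plant}
\begin{align}
\dot z&=Fz+f(y,v)+\Delta_z,\\
\dot x&=A_cx+g(y,v)+B_c(Hz+bu)+\Delta_x,\\
y&=x_1,\qquad e=y-h(v),\qquad \dot v=Sv,
\end{align}
\end{subequations}
where $z\in\R^{n_z}$, $x\in\R^r$, $v\in\R^{n_v}$ and $u\in\R$. Only $e$ is measured. The disturbance $\Delta=\col(\Delta_z,\Delta_x)$ is measurable and essentially bounded. As in the control law of \cite{WGB}, the gain $b\neq0$ is known, and we scale $u$ so that $b=1$.

\begin{ass}\label{a1}
$S$ belongs to a set $\mathbb S$ of real matrices that are diagonalizable over $\mathbb C$ and have imaginary eigenvalues.
\end{ass}
\begin{ass}[Minimum-phase condition]\label{a2}
The eigenvalues of $F$, called the zeros, belong to a subset $\mathbb L$ of the open left half-plane that is closed under conjugation.
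\end{ass}
\begin{ass}\label{a3}
The maps $f$, $g$ and $h$ are polynomials of degree at most $\nu$.
\end{ass}

Let $\mathcal P(\mathbb L,\mathbb S)$ be the class of all such systems, which we suppose nonempty. The row vector $H$ and the coefficients of $f,g,h$ are unrestricted.

\begin{prob}\label{prob}
Find a finite-dimensional controller
\begin{equation}\label{general}
\dot x_c=f_c(x_c,e,t),\qquad u=h_c(x_c,e,t),
\end{equation}
with $f_c,h_c$ continuous and either periodic in $t$ or independent of $t$, that has the following property. For every system in $\mathcal P(\mathbb L,\mathbb S)$ and every $v(0)\in\R^{n_v}$, the closed loop with $\Delta=0$ has a bounded solution $Y^*$ on $\R$ along which $e\equiv0$. Moreover, there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every solution $Y=\col(z,x,x_c)$, from any initial time $t_0$, exists for all $t\ge t_0$ and satisfies
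\begin{equation}\label{iss}
\|Y(t)-Y^*(t)\|\le\beta\big(\|Y(t_0)-Y^*(t_0)\|,t-t_0\big)+\gamma(\|\Delta\|_\infty).
\end{equation}
\end{prob}

\begin{rem}
The functions $\beta$ and $\gamma$ may depend on the system and on $v(0)$, but the controller may not. Estimate \eqref{iss} is what we mean by \emph{nonadaptive}. It allows a gain to vary during a transient, but every controller state must forget its initial value and all past disturbances. This excludes monotone gains and estimates that freeze when excitation is lost.
\end{rem}

The following condition is in force until the end of Section~\ref{sec31}.
\begin{ass}\label{a4}
There is a known $\Omega>0$ that bounds the moduli of all points of $\mathbb L$ and of all eigenvalues of matrices in $\mathbb S$.
\end{ass}
A quantity is called \emph{structural} if it depends only on $(r,n_z,n_v,\nu,\Omega)$.

\subsection{Generic internal model design}
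Replace the coordinate $x_1$ by $e$ and substitute the trajectory $v(t)$. The system keeps its form, with $x_1=e$ and with nonlinearities that we write as $f(e,t)$ and $g(e,t)$. These are polynomials in $e$ of degree at most $\nu$, whose coefficients are polynomials in $v(t)$ of degree at most $\nu^2$.

Let $q$ be the characteristic polynomial of the Lie derivative along $Sv$ on the latter space of polynomials. Then $q(D)$ annihilates all the coefficients, and $q(0)=0$. The polynomial $q$ lies in the compact set $\mathcal Q$ of real monic polynomials of degree $n_0=\binom{n_v+\nu^2}{n_v}$ whose roots are imaginary and of modulus at most $\nu^2\Omega$.

Put $n_1=r+n_z$, choose a multiple $\omega$ of $2\pi$ with $\omega>2\nu^2\Omega$, and define the $1$-periodic probe
\begin{equation}\label{probe}
p(t)=\sum_{l=1}^{n_1}\cos\omega_lt,\qquad \omega_l=(2\nu+1)^l\omega .
\end{equation}
Set
\[
M=\nu(2\nu+1)^{n_1},\quad N=n_z+(2M+1)n_0,\quad L=2N,\quad \Omega'=\nu^2\Omega+M\omega .
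\]
Let $\mathcal E$ be the set of real functions annihilated by $Q(D)$ for some real monic $Q$ of degree $N$ with roots of modulus at most $\Omega'$. Write $J\hat u=\col(\hat u,D\hat u,\dots,D^{L-1}\hat u)$.

\begin{lem}\label{lemchi}
There is a structural, globally Lipschitz map $\chi:\R^L\to\R$ such that $D^L\hat u=\chi(J\hat u)$ for every $\hat u\in\mathcal E$.
\end{lem}
\begin{proof}
The difference of two elements $\hat u_1,\hat u_2$ of $\mathcal E$ is annihilated by a monic polynomial of degree $L$ with roots of modulus at most $\Omega'$. Hence
\[
|D^L\hat u_1(0)-D^L\hat u_2(0)|\le(1+\Omega')^L\|J\hat u_1(0)-J\hat u_2(0)\| .
\]
Since $\mathcal E$ is shift invariant, the McShane extension
\[
\chi(\eta)=\inf_{\hat u\in\mathcal E}\big\{D^L\hat u(0)+(1+\Omega')^L\|\eta-J\hat u(0)\|\big\}
\]
has the stated properties.
\end{proof}

This map takes the place of the Hankel inverse of \cite{IMP,WGCB,WGB} and involves no rank condition. Let $n=r+L$. We use $\chi$ in an internal model of the type in \cite{BI}, driven by a stabilizer with state $\xi\in\R^n$:
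\begin{subequations}\label{inner}
\begin{align}
\dot\eta&=A_c\eta+B_c\big(\chi(\eta)+k^n\varphi(\xi)\big),& u&=\eta_1,\\
\dot\xi&=k\big(A_c\xi+B_c\varphi(\xi)+K(\eps-\xi_1)\big),& \eps&=e-a\,p(t).
\end{align}
\end{subequations}
The maps $\varphi$ and $K$ are chosen in Property~\ref{prop2}. The amplitude $a$ and the gain $k$ will be Lipschitz functions of time that satisfy, almost everywhere,
\begin{equation}\label{rates}
0\le a\le1,\qquad k\ge1,\qquad |\dot k|\le1,\qquad |\dot a|\le|\eps|+s,
\end{equation}
where $s(t)\in[0,1]$ is the leakage. As in \cite{WGB}, we also use an input-driven filter
\begin{equation}\label{filter}
\dot{\hat x}=A\hat x+B_cu,\qquad A=A_c-\lambda C_c\in\R^{r\times r}.
\end{equation}
The vector $\lambda$ places all eigenvalues of $A$ at $-1$, so that $(D+1)^r\hat x_1=u$.

\subsection{Error dynamics}
Prolong the chain of integrators by setting
\[
x_{r+j}=HF^{j-1}z+\eta_j,\qquad g_{r+j}=HF^{j-1}f,\qquad j=1,\dots,L .
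\]
Write $g_i(e,t)=\sum_{j=0}^\nu c_{ij}(t)e^j$. The current size of the uncertainty is measured by
\begin{equation}
\kappa(t)=\Big(1+\sum_{i=1}^n\sum_{j=1}^\nu\sum_{l=0}^{n_0-1}|D^lc_{ij}(t)|^2\Big)^{1/2}.
\end{equation}
This function is bounded for each system and each $v(0)$, but there is no bound common to the class. For constant $a$, the states that produce $e=ap$ are
\[
x^\circ_1(t,a)=ap(t),\qquad x^\circ_{i+1}(t,a)=\partial_tx_i^\circ(t,a)-g_i(ap(t),t),\qquad i=1,\dots,n .
\]
Define $X_i=k^{1-i}(x_i-x_i^\circ(t,a))$ for $i\le n$, so that $X_1=\eps$. Let $X=\col(X_1,\dots,X_n,\xi)$ and
\[
\Phi(X)=\col\big(X_2,\dots,X_n,\ \varphi(\xi),\ A_c\xi+B_c\varphi(\xi)+K(X_1-\xi_1)\big).
\]

\begin{prop}\label{prop1}
There is a structural constant $C_0$ such that $|\dot\kappa|\le C_0\kappa$ and, under \eqref{rates},
\begin{equation}\label{err}
\dot X=k\Phi(X)+\col(\psi,0),\qquad
|\psi_i|\le C_0\kappa\Big(|X_1|^\nu+\sum_{j\le i}|X_j|+s\Big)+C_P\|\Delta\|
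\end{equation}
almost everywhere, for $i=1,\dots,n$. The constant $C_P$ depends on the plant.
\end{prop}
\begin{proof}
Since $q(D)c_{ij}=0$, each derivative of fixed order of $c_{ij}$, $j\ge1$, is bounded by a structural multiple of $\kappa$. The same then holds for $\dot\kappa$ and for $\partial_ax_i^\circ$, which does not involve the coefficients $c_{i0}$.

Fix $(t,a,z)$, and let $\hat z$ solve $d\hat z/d\tau=F\hat z+f(ap(\tau),\tau)$ with $\hat z(t)=z$. Put $\hat u=x^\circ_{r+1}(\cdot,a)-H\hat z$. By induction,
\[
D^{j-1}\hat u=x^\circ_{r+j}(\cdot,a)-HF^{j-1}\hat z,\qquad j=1,\dots,L+1 .
\]
The polynomial $\det(\varsigma I-F)\prod_{|l|\le M}q(\varsigma-\imath l\omega)$, evaluated at $\varsigma=D$, annihilates $\hat u$. Thus $\hat u\in\mathcal E$. With $\eta^\circ=J\hat u(t)$, Lemma~\ref{lemchi} gives $x^\circ_{n+1}-HF^Lz=\chi(\eta^\circ)$. Also $\eta_j-\eta_j^\circ=k^{r+j-1}X_{r+j}$.

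For $\Delta=0$, differentiating $X_i$ now yields
\[
\psi_i=k^{1-i}\big[g_i(ap+\eps,t)-g_i(ap,t)-\dot a\,\partial_ax_i^\circ\big]-(i-1)\frac{\dot k}{k}X_i ,
\]
with the additional term $k^{1-n}(\chi(\eta)-\chi(\eta^\circ))$ when $i=n$. The bound follows from \eqref{rates} and the Lipschitz property of $\chi$. The disturbance adds $k^{1-i}$ times a fixed linear function of $\Delta$.
\end{proof}

The state $z$ is absent from the bound in \eqref{err}, because the internal model also reproduces the free motion of the zero dynamics. For this reason the zeros need no stability margin.

\begin{prop}\label{prop2}
There are structural continuous maps $\varphi,K$ vanishing at zero, a proper positive definite $C^1$ function $W(X)$, and constants $0<\theta<1<\theta'$, $c>0$, $C\ge1$, such that
\[
\alpha=-\nabla W\cdot\Phi,\qquad \Lambda=\sum_{i=1}^n|\partial_{X_i}W|\Big(|X_1|^\nu+\sum_{j\le i}|X_j|\Big)
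\]
satisfy:
\begin{itemize}
\item[(a)] $\alpha\ge c\max\{W^\theta,W^{\theta'}\}$;
\item[(b)] $(\Lambda+\|\nabla W\|)/\alpha\to0$ as $\|X\|\to\infty$;
\item[(c)] $\Lambda\le CW$, $\|\nabla W\|\le CW^{1-\theta}$ and $|X_1|\le CW^\theta$ whenever $W\le1$.
\end{itemize}
\end{prop}
\begin{proof}
We use two results of \cite{APA}. Let $d_0,d_\infty\in(-1,1/(n-1))$. For $*\in\{0,\infty\}$, give $X_i$ and $\xi_i$ the weight $r_{*,i}=1-d_*(n-i)$, and let $|X|_*$ be an associated homogeneous norm. By \cite[Theorem~5.1]{APA}, there are $\varphi$ and $K$ for which $\Phi$ is homogeneous in the bi-limit with these weights and degrees, and $\Phi$ and its two homogeneous approximations are globally asymptotically stable. By \cite[Theorem~2.20]{APA}, for any $\mu_*>\max_ir_{*,i}$ such a field has a proper $C^1$ Lyapunov function $W$, with $\alpha$ positive definite, that satisfies
\[
W\asymp|X|_*^{\mu_*},\qquad |\partial_{X_i}W|+|\partial_{\xi_i}W|\lesssim|X|_*^{\mu_*-r_{*,i}},\qquad \alpha\gtrsim|X|_*^{\mu_*+d_*}.
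\]
These estimates hold near the origin for $*=0$ and near infinity for $*=\infty$.

Take $d_0=-1/2$ and $\mu_0=r_{0,1}-d_0$. Take $d_\infty>0$ so close to $1/(n-1)$ that $\nu r_{\infty,1}<r_{\infty,1}+d_\infty$. Then (a) holds with $\theta=r_{0,1}/\mu_0$ and $\theta'=1+d_\infty/\mu_\infty$. The weights $r_{\infty,i}$ increase with $i$, so every term of $\Lambda+\|\nabla W\|$ has order less than $\mu_\infty+d_\infty$ at infinity. This gives (b). The weights $r_{0,i}$ decrease with $i$, so near the origin $\Lambda\lesssim|X|_0^{\mu_0}$, $\|\nabla W\|\lesssim|X|_0^{\mu_0-r_{0,1}}$ and $|X_1|\lesssim|X|_0^{r_{0,1}}$. This gives (c).
\end{proof}

Together, the two properties give
\begin{equation}\label{Wdot}
\dot W\le-k\alpha+C_0\kappa\Lambda+n\big(C_0\kappa s+C_P\|\Delta\|\big)\|\nabla W\| .
\end{equation}
We will use two further facts. By (b), the ratio $(\Lambda+\|\nabla W\|)/\alpha$ is bounded on $\{W\ge W_1\}$ for each $W_1>0$. By (a), the inequality $\dot W\le-\alpha$ drives $W$ to zero within a structural time $T_0$, from any initial value.

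\section{Main results}\label{sec3}
\subsection{Nonadaptive method under a bound on zeros and frequencies}\label{sec31}
We first determine how much leakage a plant of size $\kappa$ tolerates. We then show how the controller can certify that size.

Define $\overline W(\kappa)=(c_0/\kappa)^{1/(1-\theta)}$, where $c_0>0$ is so small that $2\overline W(1)\le1$. If $\Delta=0$ and $W\le2\overline W(\kappa)$, then $\kappa W^{1-\theta}\le2c_0$, and \eqref{Wdot} and (c) give
\[
\dot W\le-cW^\theta+2nC_0Cc_0(W^\theta+s).
\]
Moreover, $|D\overline W(\kappa)|\le C_0\overline W(\kappa)/(1-\theta)$ and $\overline W(\kappa)\le c_0\overline W(\kappa)^\theta$. We can therefore fix a structural $c_0$ such that, in this region,
\begin{equation}\label{local}
\dot W\le-\frac c2W^\theta+\frac c{8C}\,s,\qquad |D\overline W(\kappa)|\le\frac c8\overline W(\kappa)^\theta .
\end{equation}
The next lemma shows that a trajectory staying above this level produces a definite amount of tracking error. Put $T=T_0+1$.

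\begin{lem}\label{lemdet}
There is a structural, continuous, nonincreasing function $s_1:[1,\infty)\to(0,1]$ with the following property. Let $\bar\kappa\ge1$, $k\ge1$ and $|\dot k|\le1$. Suppose that $X$ satisfies \eqref{err} on $[0,T]$ with $(\kappa,s,\Delta)$ replaced by $(\bar\kappa,s_1(\bar\kappa),0)$, and that $W(X)\ge\overline W(\bar\kappa)$ throughout. Then
\[
\int_0^T\min\{|X_1|,1\}\,dt\ge2Ts_1(\bar\kappa).
\]
\end{lem}
\begin{proof}
Fix $\bar\kappa$, and suppose that each of the values $1/j$, $j=1,2,\dots$, fails as a choice of $s_1(\bar\kappa)$. Let $(X^j,k^j)$ be counterexamples.

The functions $k^j$ are uniformly bounded. Otherwise $\min k^j$ would be arbitrarily large, and \eqref{Wdot} would give $\dot W\le-\alpha$ on $[0,T]$ for some $j$, which contradicts $W\ge\overline W(\bar\kappa)$. By (b), $\dot W\le-\alpha/2$ above a level independent of $j$. Since $\theta'>1$, the $X^j$ are uniformly bounded on $[1,T]$.

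By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[1,T]$. Passing to the limit in the integrated inequalities shows that the limit $(X,k)$ satisfies \eqref{err} with $s=0$. It also satisfies $X_1\equiv0$. If $X_1,\dots,X_i$ vanish identically, then $\psi_i=0$, and for $i<n$ the $i$th equation gives $X_{i+1}\equiv0$. Thus $\psi=0$ and $\dot W\le-\alpha$ on $[1,T]$. Hence $W(X(T))=0$, a contradiction.

A value of $s_1$ that works continues to work when it or $\bar\kappa$ is decreased. It can therefore be chosen continuous and nonincreasing in $\bar\kappa$.
\end{proof}

The safe leakage rate for size $\kappa$ is defined as
\begin{equation}\label{sstar}
s_*(\kappa)=\min\big\{\overline W(\kappa)^\theta,\ s_1(\exp(C_0T)\kappa)\big\}.
\end{equation}
It is continuous, positive and nonincreasing. The following lemma bounds $\kappa$ by measured data whenever the probe is tracked well.

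\begin{lem}\label{lemcert}
There are structural constants $\delta\in(0,1/4]$ and $C_1\ge1$ with the following property. Consider a solution of \eqref{plant} and \eqref{filter} on $I=[t-1,t]$ with $\Delta=0$ and $e=ap+\eps$, where $a:I\to[0,1]$ is absolutely continuous. If
\[
a(t)>0,\qquad |\dot a|\le|\eps|+\delta a,\qquad \int_I(|\eps|+|\eps|^\nu)\le3\delta\,a(t)^\nu ,
\]
then $\kappa(t)\le C_1a(t)^{-\nu}\big(1+\tfrac13\int_I|\hat x_1|\big)$.
\end{lem}
\begin{proof}
The constants implied by $\lesssim$ in this proof are structural and independent of $\delta$.

\emph{Step 1: an input--output identity.} Write $\pi_F(\varsigma)=\det(\varsigma I-F)=\sum_l\pi_l\varsigma^l$. Its coefficients have a structural bound. In the sense of distributions,
\[
HF^lz+D^lu=D^{r+l}e-\sum_{i=1}^{r+l}D^{r+l-i}g_i,\qquad 0\le l\le n_z .
\]
The Cayley--Hamilton theorem eliminates $z$ and gives
\[
\pi_F(D)(D^re-u)=\sum_{i=0}^{n_1-1}D^iG_i,\qquad
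G_{n_1-i}=\sum_{l=0}^{n_z}\pi_l\,g_{i-n_z+l},
\]
where $g_i=0$ for $i\le0$. For $i>n_1$, the last sum vanishes, again by Cayley--Hamilton. Since $\pi_{n_z}=1$, each of $g_1,\dots,g_n$ is a linear combination of the $G_i$ with structurally bounded coefficients. Writing $G_i=\sum_j\gamma_{ij}e^j$, we obtain
\begin{equation}\label{io}
\pi_F(D)\big(D^re-(D+1)^r\hat x_1\big)=\mathcal T_e\gamma:=\gamma_0+\sum_{i=0}^{n_1-1}\sum_{j=1}^\nu D^i(\gamma_{ij}e^j).
\end{equation}
Here $\gamma$ is the collection of $\gamma_0=\sum_iD^i\gamma_{i0}$ and the $\gamma_{ij}$ with $j\ge1$, all of which lie in $\ker q(D)$. Let $\|\gamma\|$ be the Euclidean norm of their derivatives of orders $0,\dots,n_0-1$ at $t$.

\emph{Step 2: the probe determines $\gamma$.} Let $q\in\mathcal Q$ be arbitrary, and suppose that $\mathcal T_p\gamma=0$ on an interval, hence on $\R$. Suppose that some $\gamma_{ij}$ is nonzero, and take the largest such $j\ge1$.

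The spaces $\exp(\imath l\omega t)\ker q(D)$, $l\in\mathbb Z$, are linearly independent because $\omega>2\nu^2\Omega$. Expansions in base $2\nu+1$ with digits in $[-\nu,\nu]$ are unique. The frequency $j\omega_l$ therefore occurs in $p^j$ with coefficient $2^{-j}$ and in no lower power of $p$. It follows that
\[
\sum_{i=0}^{n_1-1}(D+\varsigma)^i\gamma_{ij}=0\qquad\text{for }\varsigma=\imath j\omega_1,\dots,\imath j\omega_{n_1}.
\]
The left side is a polynomial in $\varsigma$ of degree less than $n_1$, so all its coefficients vanish. Its leading coefficient is the nonzero $\gamma_{ij}$ with the largest $i$, a contradiction. Hence all $\gamma_{ij}$ vanish, and then $\gamma_0=0$.

Let $\|\cdot\|_*$ be the norm dual to the $C^{n_1}$ norm on test functions supported in the interior of $I$. The number $\|\mathcal T_p\gamma\|_*$ depends continuously on $t$ modulo $1$, on $q\in\mathcal Q$ and on the derivatives of $\gamma$ at $t$. By compactness,
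\begin{equation}\label{coercive}
\|\gamma\|\lesssim\|\mathcal T_p\gamma\|_* .
\end{equation}

\emph{Step 3: perturbation.} Put $a_0=a(t)$. The hypotheses give $\max_Ia\le a_0+3\delta a_0+\delta\max_Ia$. Hence $\max_Ia\le3a_0$ and $|a-a_0|\le6\delta a_0$ on $I$. The function $\tilde p=e/a_0$ therefore satisfies $\int_I|\tilde p^j-p^j|\lesssim\delta$ for $1\le j\le\nu$.

Define $\tilde\gamma_0=\gamma_0$ and $\tilde\gamma_{ij}=a_0^j\gamma_{ij}$. Then $\mathcal T_e\gamma=\mathcal T_{\tilde p}\tilde\gamma$ and $\|(\mathcal T_{\tilde p}-\mathcal T_p)\tilde\gamma\|_*\lesssim\delta\|\tilde\gamma\|$. For a small structural $\delta$, \eqref{coercive} and \eqref{io} give
\[
\|\tilde\gamma\|\lesssim\|\mathcal T_e\gamma\|_*\lesssim\int_I(|e|+|\hat x_1|)\lesssim1+\int_I|\hat x_1| .
\]
By Step 1, $\kappa(t)\lesssim1+a_0^{-\nu}\|\tilde\gamma\|$, which proves the lemma.
\end{proof}

Three scalar states complete the controller:
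\begin{subequations}\label{outer}
\begin{align}
\dot m_1&=-m_1+|\hat x_1|,\qquad \dot m_2=-m_2+|\eps|+|\eps|^\nu,\\
\dot\rho&=\min\{|\eps|,1\}-s+(-\rho)^+,\qquad k=1+\rho^+,\qquad a=\min\{\rho^+,1\},\\
s&=\big(\delta a^\nu-|m_2|\big)^+\,s_*\!\big(C_1(1+|m_1|)a^{-\nu}\big),
\end{align}
\end{subequations}
with $s=0$ when $a=0$. Since $0\le s\le\delta a^\nu$, the leakage is a continuous function of the state. Conditions \eqref{rates} hold, and so does $|\dot a|\le|\eps|+\delta a$.

\begin{thm}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a4}, the continuous $1$-periodic controller \eqref{inner}, \eqref{filter}, \eqref{outer} solves Problem~\ref{prob}. It depends only on $(r,n_z,n_v,\nu,\Omega)$ and the known gain $b$. On the steady state $\rho\equiv0$, so the probe is off and $k=1$.
\end{thm}
\begin{proof}
Fix a system and $v(0)$, and let $\mathbb V$ be the closure of the orbit of $v(0)$. This set is compact and invariant. All estimates below are uniform in the initial time and over exosystem trajectories in $\mathbb V$. Let $\kappa_{\max}$ bound $\kappa$ along these trajectories.

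\emph{Step 1: the steady state.} Let $\Delta=0$, and set $\rho=m_2=0$ and $X=0$. Let $z$ be the unique bounded solution on $\R$ of $\dot z=Fz+f(0,t)$. The condition $X=0$ determines $x$ and $\eta$. Let $\hat x$ and $m_1$ be the unique bounded solutions of their stable linear equations. By the computation in Property~\ref{prop1}, these functions form a bounded solution $Y^*$ with $e\equiv0$. Since $a=0$, the value $Y^*(t)$ is a continuous function of $v(t)$.

\emph{Step 2: boundedness.} Let $\|\Delta\|_\infty\le d$. Call a signal \emph{dissipative} if, from each bounded set of initial states, it is uniformly bounded and, after a uniform time, obeys a bound that is independent of that set. We show that $Y$ is dissipative.

By \eqref{Wdot} and (b), $\dot W\le-\alpha/2$ above a level that does not depend on $k\ge1$. Thus $X$, $\eps$ and $e$ are dissipative. So is $z$, because $F$ is Hurwitz. For the original $r$ coordinates,
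\[
D(x-\hat x)=A(x-\hat x)+\lambda e+g(e,t)+B_cHz+\Delta_x .
\]
Hence $x-\hat x$, $\hat x_1=e-(x-\hat x)_1$, $m_1$ and $m_2$ are dissipative as well. None of these bounds involves $\rho$. We have $\dot\rho\le1$ for $\rho\ge0$ and $\dot\rho\ge-\rho$ for $\rho<0$. The state $Y$ is bounded whenever $\rho$ and the signals just listed are bounded, so all solutions exist for all $t\ge t_0$.

Let $\bar m$ be the ultimate bound on $|m_1|$ and $|m_2|$, and put $s_0=\frac\delta2s_*(C_1(1+\bar m))$. Choose $W_1>0$ such that $W\le W_1$ implies
\[
|\eps|\le s_0/2,\qquad |\eps|+|\eps|^\nu\le\delta/4 .
\]
By \eqref{Wdot}, there is $\rho_1\ge1$ such that $\dot W\le-\alpha$ whenever $\rho\ge\rho_1$ and $W\ge W_1$.

Once the bound $\bar m$ holds, consider any interval on which $\rho\ge\rho_1$. There $a=1$. From time $T_0$ into the interval, $W\le W_1$. From a uniform time $T_1\ge T_0$ into it, also $|m_2|\le\delta/2$, so that $s\ge s_0$ and $\dot\rho\le-s_0/2$. Hence $\rho$ is dissipative, with ultimate upper bound $\rho_1+T_1$, and so is $Y$.

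\emph{Step 3: for $\Delta=0$, the only solution bounded on $\R$ is $Y^*$.} Take such a solution. It has $\rho\ge0$, since a negative value would grow exponentially in backward time. Its monitors satisfy
\[
m_1(t)\ge\tfrac13\int_{t-1}^t|\hat x_1|,\qquad m_2(t)\ge\tfrac13\int_{t-1}^t(|\eps|+|\eps|^\nu).
\]
If $s(t)>0$, then $m_2(t)<\delta a(t)^\nu$, and Lemma~\ref{lemcert} gives $\kappa(t)\le C_1(1+m_1(t))a(t)^{-\nu}$. Since $s_*$ is nonincreasing,
\begin{equation}\label{safe}
s(t)\le s_*(\kappa(t))\qquad\text{for all }t\in\R .
\end{equation}
By \eqref{local}, \eqref{sstar} and \eqref{safe}, the difference $W-\overline W(\kappa)$ decreases wherever $\overline W(\kappa)\le W\le2\overline W(\kappa)$. The condition $W\le\overline W(\kappa)$ is therefore forward invariant.

Suppose that it fails at some time $t_1$. Then it fails on all of $(-\infty,t_1]$. Take an interval $[t,t+T]$ in this half-line, and let $\bar\kappa$ be the maximum of $\kappa$ on it. There $W\ge\overline W(\bar\kappa)$ and $\exp(C_0T)\kappa\ge\bar\kappa$, so $s\le s_1(\bar\kappa)$. Lemma~\ref{lemdet} yields
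\[
\rho(t+T)-\rho(t)\ge2Ts_1(\bar\kappa)-Ts_1(\bar\kappa)\ge Ts_1(\kappa_{\max})>0 .
\]
This contradicts the boundedness of $\rho$. Hence $W\le\overline W(\kappa)$ on $\R$.

Now put $U=\rho+(4C/c)W\ge0$. By \eqref{local} and (c),
\[
\dot U\le-CW^\theta-s/2 .
\]
Since $U$ is bounded, $W^\theta$ and $s$ are integrable on $\R$. By uniform continuity, $W\to0$ as $t\to-\infty$. Hence $\eps$ and $m_2$ tend to zero, and $\rho$ tends to $U(-\infty)$. If this limit were positive, \eqref{outer} would keep $s$ bounded away from zero near $-\infty$, contradicting integrability. Thus $U(-\infty)=0$, and so $U\equiv0$. Therefore $\rho$, $X$ and $m_2$ vanish, and $Y=Y^*$ by Step 1.

\emph{Step 4: the ISS estimate.} We follow the approach of \cite{SW}, giving details because solutions may not be unique. Let $\Psi(R,\tau,d)$ be the supremum of $\|Y(t)-Y^*(t)\|$ over initial deviations at most $R$, elapsed times $t-t_0\ge\tau$ and disturbances with $\|\Delta\|_\infty\le d$. Let $\gamma_\infty(d)$ be the supremum of the same deviation over solutions bounded on $\R$ with $\|\Delta\|_\infty\le d$. Both are finite by Step 2.

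A uniformly bounded sequence of solutions, shifted by integer times, has a subsequence that converges locally uniformly to a solution. This follows from the Arzel\`a--Ascoli theorem, compactness of $\mathbb V$ and weak-$*$ compactness of the additive disturbances. It has three consequences.
\begin{itemize}
\item By Step 3, $\gamma_\infty(d)\to0$ as $d\to0$.
\item If $\tau_j\to\infty$ and $d_j\to d$, then $\limsup_j\Psi(R,\tau_j,d_j)\le\gamma_\infty(d)$.
\item $\Psi(R,0,R)\to0$ as $R\to0$. Otherwise there is an undisturbed bounded limit solution that differs from the steady state. It is either defined on $\R$, or it starts on the steady state and can be continued backward along it. Both cases contradict Step 3.
\end{itemize}
Choose $\gamma\in\mathcal K_\infty$ with $\gamma(d)\ge\max\{\gamma_\infty(d),\Psi(d,0,d)\}$, and set
\[
\beta_0(R,\tau)=\sup_{d\ge0}\big(\Psi(R,\tau,d)-\gamma(d)\big)^+ .
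\]
Only $d\le R$ contributes. Thus $\beta_0(R,\tau)\le\Psi(R,0,R)$, and $\beta_0(R,\tau)\to0$ as $\tau\to\infty$. Since $\beta_0$ is nondecreasing in $R$ and nonincreasing in $\tau$, it has a $\mathcal{KL}$ majorant $\beta$. This proves \eqref{iss}.
\end{proof}

\subsection{Limits of the nonadaptive method}
Assumption~\ref{a4} is now dropped. The next proof uses only linear plants and only the case $\Delta=0$ of \eqref{iss}.

\begin{thm}\label{thm2}
Under Assumptions~\ref{a1}--\ref{a3}, suppose that a controller \eqref{general} solves Problem~\ref{prob}. Then:
\begin{itemize}
\item[(i)] the eigenvalues of the matrices in $\mathbb S$ form a bounded set;
\item[(ii)] if $n_z\ge2$, the set $\mathbb L$ is bounded;
\item[(iii)] $(f_c,h_c)$ is not locally Lipschitz in $(x_c,e)$ uniformly in $t$.
\end{itemize}
\end{thm}
\begin{proof}
Components of $z$ that are decoupled from the other states are set to zero and omitted. The class contains the nominal plant $D^rx_1=u$, $e=x_1$. Its steady state has the form $Y^*=\col(0,x_c^*)$, with $u\equiv0$.

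We first show that there are $\delta_0,U_0>0$ with the following property. If the nominal loop starts at $Y^*(0)$ and the controller receives $x_1+w(t)$, with $w$ continuous, then
\begin{equation}\label{total}
\sup_{t\ge0}|w(t)|\le\delta_0\quad\Longrightarrow\quad\sup_{t\ge0}\big(\|x(t)\|+|u(t)|\big)\le U_0 .
\end{equation}
Let $R=\sup\|Y^*\|$, and choose a multiple $T'$ of the period with $\beta(2R+1,T')\le1/2$. For $w=0$, solutions from the ball of radius $R+1$ are uniformly bounded and lie in the ball of radius $R+1/2$ at time $T'$. By the Arzel\`a--Ascoli theorem, for small $\delta_0$ the perturbed solutions are uniformly bounded on $[0,T']$ and return to the ball of radius $R+1$. Iteration gives \eqref{total}.

(i) Let $S\in\mathbb S$ have an eigenvalue $\imath\sigma$ with $\sigma>0$. Keep the nominal dynamics, and choose a linear $h$ and $v(0)$ such that $h(v(t))=\delta_0\sin\sigma t$. The steady-state input is $D^rh(v(t))$, which has amplitude $\delta_0\sigma^r$. By \eqref{iss} and uniform continuity of $h_c$ on bounded sets, the input of every solution approaches it. By \eqref{total}, some solution has $|u|\le U_0$. Hence $\sigma^r\le U_0/\delta_0$.

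(ii) Let $\zeta=-\zeta_1+\imath\zeta_2\in\mathbb L$ and $P(\varsigma)=\varsigma^2+2\zeta_1\varsigma+|\zeta|^2$. Consider
\begin{equation}\label{hidden}
D^rx_1=u,\qquad P(-D)w=4\zeta_1\dot x_1,\qquad e=x_1+w .
\end{equation}
This is a minimal realization of $P(\varsigma)/(\varsigma^rP(-\varsigma))$. Division gives $\varsigma^rP(-\varsigma)=P_1P+P_2$, with $P_1$ monic of degree $r$ and $\deg P_2\le1$. Realize $P_2/P$ by a $z$-subsystem driven by $e$, and realize $P_1(D)e=u-(P_2/P)(D)e$ in observer form. This shows that \eqref{hidden} is similar to a system \eqref{plant} with $b=1$ and zeros $\zeta,\bar\zeta$. With $n_z-2$ decoupled modes from $\mathbb L$ added, it belongs to the class.

Consider all closed-loop solutions with $(x,x_c)(0)=Y^*(0)$, $\dot w(0)=0$ and $w(0)\in[0,2\delta_0]$. One of them is $Y^*$ with $w\equiv0$. It is bounded on $\R$, so by \eqref{iss} it is the steady state. Hence there is $T''$ such that all these solutions satisfy $|w(t)|\le\delta_0$ for $t\ge T''$.

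By Kneser's theorem \cite[Chapter~2]{AC}, the solutions from one initial state form a compact connected subset of $C([0,T''])$, which depends upper semicontinuously on that state. Our set of solutions is therefore connected. On it, $\max_{[0,T'']}|w|$ takes the value $0$ and a value at least $2\delta_0$. Hence some solution has $\sup_{t\ge0}|w|=\delta_0$. For this solution, \eqref{total} gives $|\dot x_1|\le U_0$.

Both roots of $P(-\varsigma)$ have positive real part, so boundedness of $w$ forces
\[
w(t)=4\zeta_1\int_0^\infty\exp(-\zeta_1\tau)\frac{\sin\zeta_2\tau}{\zeta_2}\,\dot x_1(t+\tau)\,d\tau ,
\]
where the fraction means $\tau$ if $\zeta_2=0$. Consequently
\[
\delta_0\le\frac{4U_0}{\max\{\zeta_1,|\zeta_2|\}}\le\frac{6U_0}{|\zeta|},
\]
which bounds $\mathbb L$.

(iii) Suppose that $\ell>0$ is a Lipschitz constant for $f_c$ and $h_c$ in the unit tube about $(x_c^*(t),0)$. The class contains $(D-\vartheta)^re=u$ for every $\vartheta>2\ell$. The bounded solution $Y^*$ is also the steady state of this loop. Start with $x_c(0)=x_c^*(0)$ and a small plant state with $e(0)\ne0$. By \eqref{iss}, the solution stays in the tube.

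Write $\|e\|_\ell=\sup_{t\ge0}\exp(-2\ell t)|e(t)|$. Gronwall's inequality gives $\|x_c-x_c^*\|_\ell\le\|e\|_\ell$, and so $\|u\|_\ell\le2\ell\|e\|_\ell$. Since $e$ is bounded,
\[
e(t)=(-1)^r\int_0^\infty\frac{\tau^{r-1}\exp(-\vartheta\tau)}{(r-1)!}\,u(t+\tau)\,d\tau .
\]
Thus $0<\|e\|_\ell\le2\ell(\vartheta-2\ell)^{-r}\|e\|_\ell$, which is false for large $\vartheta$.
\end{proof}

\begin{cor}
Under Assumptions~\ref{a1}--\ref{a3} with $n_z\ge2$, Problem~\ref{prob} is solvable if and only if both $\mathbb L$ and the set of exosystem eigenvalues are bounded. For $n_z=0$, it is solvable if and only if the set of exosystem eigenvalues is bounded.
\end{cor}

\begin{rem}
Lemma~\ref{lemcert} and system \eqref{hidden} explain the difference between poles and zeros. When the zeros and frequencies are bounded, large coefficients show in the effort needed to track a fixed probe. A pair of fast zeros can instead mask a pair of unstable poles, so that the plant looks nominal in any fixed band.
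\end{rem}

\section{Application to Duffing's system}\label{sec4}
The example of \cite{WGB} is
\[
\ddot y=-c_1y-c_2y^3-c_3\dot y+u+d(t),\qquad e=y-v_1,\qquad
\dot v=\begin{bmatrix}0&\sigma\\-\sigma&0\end{bmatrix}v,
\]
where $d$ is a sinusoid generated by the exosystem, which we take to be any linear function of $v$. It is treated there for $\sigma\in[0.1,1]$ and a bounded set of amplitudes, with a monotone adaptive gain. In the coordinates $x_1=y$, $x_2=\dot y+c_3y$, it becomes
\[
\dot x_1=x_2-c_3y,\qquad \dot x_2=-c_1y-c_2y^3+d+u .
\]
This is \eqref{plant} with $r=2$, $n_z=0$, $n_v=2$ and $\nu=3$.

Theorem~\ref{thm1} with $\Omega=1$ gives a single periodic controller for all $(c_1,c_2,c_3)\in\R^3$, all $\sigma\in[0,1]$ and all amplitudes, including zero. It covers the case $c_2=0$, in which the third harmonic is absent and the $4\times4$ Hankel matrix of \cite{WGB} is singular in steady state. Under any bounded additional force, all states remain bounded. If that force tends to zero, so do the error, the gain state $\rho$ and the probe.

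The plants used in parts (i) and (iii) of Theorem~\ref{thm2} belong to this family: take $d=0$, and $(c_1,c_2,c_3)=(0,0,0)$ or $(\vartheta^2,0,-2\vartheta)$. Thus, for the Duffing family alone, an upper bound on $\sigma$ is necessary and no locally Lipschitz controller achieves \eqref{iss}.

\section{Conclusion}\label{sec5}
For minimum-phase polynomial output-feedback systems with linear zero dynamics, known structure and known high-frequency gain, a bound on the zeros and frequencies suffices for exact regulation with ISS of the entire closed loop. The frequency bound is necessary, and so is the bound on the zeros when there are at least two. The controller is continuous and periodic, and it cannot be locally Lipschitz.

Theorem~\ref{thm1} is an existence result. The controller order is large, its leakage rate comes from compactness arguments, and the ISS estimate does not cover measurement noise. We have not determined whether the periodic probe can be generated by a time-invariant controller, whether $b$ may be unknown, or whether a single zero needs a bound.

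\end{document}
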